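\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dH}{\mathbb{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\esssup}{\operatorname*{ess\,sup}}

\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{teo}{Theorem}[section]
\newtheorem{coroll}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\title[The velocity of characteristic points]{The velocity of characteristic points under horizontal mean curvature flow.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The level set equation for horizontal mean curvature flow only confines the velocity at a characteristic point to an interval. We prove that, for arbitrary smooth vector fields and $C^2$ data, all viscosity solutions select the same initial velocity, which is a universal function of the non-symmetrized horizontal Hessian. For two vector fields, non-degenerate saddle points do not move at all for a positive time. If instead the symmetrized Hessian has eigenvalues $0<a\le b$, the velocity equals $\sqrt{ab}$ when the commutator term vanishes, and tends to $a$ when that term becomes large.
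\end{abstract}
\maketitle

\section{Introduction.}

A smooth hypersurface of Euclidean space which flows by mean curvature has, at each point, a velocity that can be read off from its second fundamental form. Weak formulations are needed only once singularities appear. Among them are the level set method of Chen, Giga and Goto \cite{CGG} and of Evans and Spruck \cite{ES}, and the stochastic representations of Buckdahn, Cardaliaguet and Quincampoix \cite{BCQ} and of Soner and Touzi \cite{ST}.

In the sub-Riemannian geometry generated by vector fields $X_1,\dots,X_m$, the law of motion is incomplete from the start. A smooth hypersurface $\{g=0\}$ may have characteristic points, where all the $X_ig$ vanish and the horizontal mean curvature is undefined. Generalized evolutions were constructed by Capogna and Citti \cite{CC} in Carnot groups, and by Dirr, Dragoni and von Renesse \cite{DDR} for H\"ormander vector fields, through a stochastic control problem. At a characteristic point, the definition in \cite{DDR} asks only that
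\begin{equation}\label{interval}
\tr Q-\lambda_{\max}(Q)\le u_t\le \tr Q-\lambda_{\min}(Q)
\end{equation}
in the viscosity sense, where $Q$ is the symmetrized horizontal Hessian of the level set function $u$. The definition in \cite{CC} allows an even larger interval. In this paper we ask: \emph{how fast does the hypersurface actually move at such a point?}

The closest earlier result is the computation at the end of Section 3 of \cite{DDR}. It concerns the poles of surfaces of revolution in the Heisenberg group $\dH^1$, where $Q$ is a multiple of the identity and \eqref{interval} leaves no choice. The explicit evolution of the Kor\'anyi sphere found by Ferrari, Liu and Manfredi \cite{FLM} is of this kind too. The motion of the poles of a ball is observed numerically in \cite{CDDG}, and the regularized optimal controls near characteristic points are studied formally in \cite{DDG}. Recently Bombardieri, Fogagnolo and Franceschi \cite{BFF} proved that the curvature of sufficiently regular mean convex flows in $\dH^1$ is unbounded near these points. As far as we know, even the existence of a velocity has not been discussed when the interval \eqref{interval} is non-trivial.

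We prove that the velocity exists at the initial time. There is a continuous function $\fc$ on $m\times m$ matrices such that, for any smooth vector fields, any $g\in C^2$ and any viscosity solution $u$ with datum $g$,
$$
u(t,x_0)=g(x_0)+\fc(A)\,t+o(t),\qquad A_{ij}=X_jX_ig(x_0),
$$
at every characteristic point $x_0$. The solution need not be continuous, so the result covers the value function of \cite{DDR}. The matrix $A$ is \emph{not} symmetrized. Its antisymmetric part consists of the commutators $[X_i,X_j]g$. These do not occur in \eqref{interval}, and yet the velocity depends on them.

For two vector fields we can say much more. Let $a\le b$ be the eigenvalues of $Q$ and let $\omega=[X_1,X_2]g(x_0)$. The velocity vanishes exactly when $ab\le0$. If $ab<0$ there is a \emph{waiting time}: $u(t,x_0)=g(x_0)$ on a whole time interval. It follows that every closed $C^2$ surface of genus at least two, in $\dH^1$ or in the roto-translation geometry, has a point which stays fixed for a while. If $0<a\le b$, then
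$$
\fc=\sqrt{ab}\quad\text{for }\omega=0,\qquad\qquad \fc\to a\quad\text{as }|\omega|\to\infty .
$$
Thus the tip of a steep paraboloid in $\dH^1$ moves, to leading order, with the geometric mean of its principal curvatures, and the tip of a shallow one with the smaller of the two. In the higher Heisenberg groups the shallow limit is instead linear, namely $(1-\frac1m)\tr Q$, so that saddles can move. We have no closed formula for $\fc$ in general. It is defined through a self-similar problem, and for non-symmetric $A$ it is also the value of a stochastic control problem.

We do not use the uniqueness theorems available in particular geometries \cite{BC,CC,FLM}. Instead we blow up the solution at the characteristic point. After adding auxiliary variables, in the spirit of Rothschild and Stein \cite{RS}, every geometry leads to the same family of equations on $\R^m$, and uniqueness is needed only for those.

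The paper is arranged as follows.

In Section 2 we fix the notation and recall the notions of viscosity solution.

In Section 3 we solve the model problem and define $\fc$.

In Section 4 we prove the existence of the velocity. We also show that, at all positive times, the interval \eqref{interval} can be replaced by the single value $\fc$ without changing the class of solutions. In particular the definitions of \cite{CC} and \cite{DDR} are equivalent for all smooth vector fields. This point was left open in \cite{DDR}; for $\dH^1$ and for Carnot groups of step two see \cite{FLM} and \cite{DS}.

In Section 5 we prove the waiting time theorem, and in Section 6 we compute $\fc$ in the regimes described above.

The Appendix contains two technical proofs postponed from Sections 3 and 4.

\section{Horizontal mean curvature flow and characteristic points.}

\subsection{Horizontal derivatives.}
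Let $X_1,\dots,X_m$, $m\ge2$, be smooth vector fields on $\R^n$. We assume neither linear independence nor the H\"ormander condition. We write
$$
\cX g=(X_1g,\dots,X_mg)^T,\qquad (\cX^2g)_{ij}=X_jX_ig,
$$
and we call $x_0$ a \emph{characteristic point} of $g$ if $\cX g(x_0)=0$. With an $m\times m$ matrix $A$ we always associate
$$
Q=A^*=\tfrac12(A+A^T),\qquad \Omega=\tfrac12(A-A^T),\qquad q(y)=\tfrac12\langle Qy,y\rangle,\qquad \Lambda=m\|Q\|,
$$
where $\|\cdot\|$ is the operator norm. For even $m$ we put $J=\left(\begin{smallmatrix}0&-I\\ I&0\end{smallmatrix}\right)$. If $m=2$ and $A=\cX^2g$, then $\Omega=\frac\omega2J$ with $\omega=[X_1,X_2]g$.

\begin{ex}
Given an antisymmetric matrix $\Omega$, consider on $\R^m\times\R$ the fields
\begin{equation}\label{frame}
X_i=\partial_{y_i}+(\Omega y)_i\,\partial_z .
\end{equation}
The choice $m=2k$, $\Omega=\frac12J$ gives the Heisenberg group $\dH^k$. The function $g=q(y)\pm z$ has a characteristic point at the origin, and $\cX^2g=Q\pm\Omega$.
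\end{ex}

\subsection{Viscosity solutions.}
The level set equation is
\begin{equation}\label{flow}
u_t=G(\cX u,\cX^2u),\qquad G(p,S)=\tr S-\frac{\langle Sp,p\rangle}{|p|^2}\quad(p\ne0).
\end{equation}
We set $G^\pm=G$ for $p\neq0$, and
\begin{equation}\label{Gpm}
G^+(0,S)=\max_{|\xi|\le1}\big(\tr S-\langle S\xi,\xi\rangle\big),\qquad G^-(0,S)=\min_{|\xi|\le1}\big(\tr S-\langle S\xi,\xi\rangle\big).
\end{equation}
The function $G^+$ is upper semicontinuous and $G^-$ is lower semicontinuous. Both depend on $S$ only through $S^*$, are non-decreasing in $S^*$, and satisfy $|G^\pm(p,S)|\le m\|S^*\|$.

\begin{defi}\label{visc}
An upper semicontinuous function $u$ is a \emph{subsolution} of \eqref{flow} if $\varphi_t\le G^+(\cX\varphi,\cX^2\varphi)$ at every interior local maximum point of $u-\varphi$, for every smooth $\varphi$. Supersolutions are defined symmetrically, with $G^-$. A locally bounded function $u$ on $[0,T)\times\R^n$ is a \emph{solution with datum $g$} if its upper and lower semicontinuous envelopes $u^*$ and $u_*$ are a subsolution and a supersolution respectively, and $u^*(0,\cdot)=u_*(0,\cdot)=g$.
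\end{defi}

These are the inequalities of \cite{ES,CC}. Those of \cite{CGG,DDR} have $|\xi|=1$ in \eqref{Gpm} and are a priori stronger. As usual, $C^2$ test functions give the same notions. If $u$ is a solution with datum $g$, then $-u$ is a solution with datum $-g$.

We often use the following \emph{barrier principle}. Let $D$ be a bounded open set, $u$ a subsolution on $[0,T)\times\overline D$, and $\psi$ a smooth function with $\psi_t\ge G^+(\cX\psi,\cX^2\psi)$. If $u\le\psi$ on the parabolic boundary, then $u\le\psi$ everywhere. Indeed, for $T'<T$ and $\delta>0$, the function $u-\psi-\delta/(T'-t)$ has no interior maximum.

\begin{ex}[The value function]\label{value}
Let $B$ be a Brownian motion in $\R^m$, and let $\nu$ be a predictable process of symmetric matrices with $\nu\ge0$, $I-\nu^2\ge0$ and $\tr(I-\nu^2)=1$. Put $M^\nu=\sqrt2\int\nu\,dB$ and solve $d\xi=\sum_iX_i(\xi)\circ dM^\nu_i$ with $\xi(0)=x$. Suppose that the $X_i$ satisfy the H\"ormander condition, that $X_i$ and $\nabla_{X_i}X_j$ are Lipschitz, and that $g$ is bounded and H\"older continuous. By \cite[Theorem 5.1 and Lemma 5.2]{DDR},
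$$
u(t,x)=\inf_\nu\ \esssup\ g(\xi(t))
$$
is then a solution with datum $g$. The infimum is taken in the weak formulation, where the filtered probability space may vary.
\end{ex}

\section{A self-similar model problem.}

Near a characteristic point, a horizontal displacement $y\in\R^m$ gives $\cX g\approx Ay$ and $\cX^2g\approx A$. This suggests that $u-g$ should behave like a solution of
\begin{equation}\label{model}
h_t=G(Dh+Ay,\,D^2h+Q),\qquad t>0,\ y\in\R^m,
\end{equation}
with $h(0,\cdot)=0$. In terms of $f=q+h$ the equation reads
\begin{equation}\label{graph}
f_t=G(Df+\Omega y,\,D^2f).
\end{equation}
Sub- and supersolutions are again defined with $G^\pm$, and the barrier principle holds. We allow subsolutions of \eqref{model} to take the value $-\infty$, and test them only where they are finite; symmetrically for supersolutions.

Equation \eqref{model} is invariant under translations by elements of $\ker A$. We need the following comparison result, which is proved in the Appendix.

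\begin{lemma}\label{doubling}
Let $D=\{y:|Ay|<R\}$. Let $h_1$ and $h_2$ be a bounded subsolution and a bounded supersolution of \eqref{model} on $[0,1)\times\overline D$, both invariant under translations by $\ker A$. If $h_1\le h_2$ on the parabolic boundary, then $h_1\le h_2$.
\end{lemma}

\begin{prop}\label{exist}
For every $A$, equation \eqref{model} has a unique continuous solution $h_A$ on $[0,\infty)\times\R^m$ with $|h_A|\le\Lambda t$. If $T<\infty$ and $h$ is a subsolution on $[0,T)\times\R^m$, bounded above and with $h(0,\cdot)\le0$, then $h\le h_A$. The symmetric statement holds for supersolutions.
\end{prop}

\begin{proof}
The functions $-\Lambda t$ and $\Lambda t$ are a subsolution and a supersolution. By Perron's method \cite[Section 4]{CIL} there is a largest subsolution $h^+\le\Lambda t$, and $(h^+)_*$ is a supersolution. Likewise there is a smallest supersolution $h^-\ge-\Lambda t$. Thus $h^-\le (h^+)_*\le h^+$. Being extremal, $h^\pm$ are invariant under translations by $\ker A$ and under the scaling $h\mapsto s^{-2}h(s^2t,sy)$.

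We show that $h^+\le h^-$. Fix $\eta>0$. For a point $y_0$ with $Ay_0\neq0$ consider
$$
\psi=\big(G(Ay_0,Q)+2m\eta\big)t+\eta|y-y_0|^2,\qquad 0\le t<1,\quad \eta|y-y_0|^2\le2\Lambda+1 .
$$
On the parabolic boundary of this cylinder $\psi\ge\Lambda t\ge h^+$. Inside it, $D\psi+Ay-Ay_0$ is bounded independently of $y_0$. Hence there is $R=R(\eta)$ such that, if $|Ay_0|\ge R$, then $D\psi+Ay\neq0$ and
$$
G(D\psi+Ay,D^2\psi+Q)=G(D\psi+Ay,Q)+2(m-1)\eta\le\psi_t .
$$
The barrier principle gives $h^+(t,y_0)\le(G(Ay_0,Q)+2m\eta)t$. Together with the symmetric bound for $h^-$, this yields $h^+\le h^-+4m\eta$ for $t<1$ and $|Ay|\ge R$. Lemma \ref{doubling} extends the inequality to all $y$. Letting $\eta\to0$ and scaling, we find $h^+=h^-$. This function is $h_A$.

Finally, let $h$ be as in the statement. The barriers $\Lambda t+\eta(|y|^2+2mt)$ on large balls show that $h\le\Lambda t$. Then $h-\delta/(T-t)$, extended by $-\infty$ for $t\ge T$, is a subsolution below $\Lambda t$. So it lies below $h^+$ for every $\delta>0$.
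\end{proof}

\begin{defi}
The \emph{characteristic velocity} of the matrix $A$ is $\fc(A)=h_A(1,0)$.
\end{defi}

\begin{lemma}\label{props}
\begin{enumerate}
\item $h_A$ is even in $y$, and $h_A(t,y)=t\,h_A(1,y/\sqrt t)$.
\item $h_{sA}=s\,h_A$ for $s\in\R$, and $h_{O^TAO}(t,y)=h_A(t,Oy)$ for orthogonal $O$.
\item If $A_k\to A$, then $h_{A_k}\to h_A$ locally uniformly. In particular $\fc$ is continuous.
\item If $A\ne0$ and $c_1\le G(p,A)\le c_2$ for all $p\neq0$ in the range of $A$, then $c_1t\le h_A\le c_2t$.
\item The function $u=z+q(y)+h_A(t,y)$ solves \eqref{flow} for the fields \eqref{frame}.
\end{enumerate}
\end{lemma}

\begin{proof}
Statements (1) and (2) follow from uniqueness. In (3), the upper and lower half-relaxed limits of $h_{A_k}$ (see \cite{BP} and \cite[Section 6]{CIL}) are a subsolution and a supersolution of \eqref{model}, bounded by $\Lambda t$ in absolute value. So both equal $h_A$. In (4), $c_1t$ is a subsolution and $c_2t$ is a supersolution.

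For (5), let $u-\varphi$ have a local extremum at $(t_1,y_1,z_1)$. Put $\zeta(y)=z_1+\langle\Omega y_1,y-y_1\rangle$ and $\tilde\varphi(t,y)=\varphi(t,y,\zeta(y))-\zeta(y)$. Then $q+h_A-\tilde\varphi$ has an extremum of the same type at $(t_1,y_1)$. For every $\tau\in\R^m$, the line $s\mapsto(y_1+s\tau,\zeta(y_1+s\tau))$ is an integral curve of $\sum\tau_iX_i$. Hence $D\tilde\varphi+\Omega y_1=\cX\varphi$ and $D^2\tilde\varphi=(\cX^2\varphi)^*$ at the point, and the claim follows from \eqref{graph}.
\end{proof}

By (4), and since $\fc(0)=0$, the number $\fc(A)$ always lies in the interval \eqref{interval}.

\section{Existence of the velocity at characteristic points.}

Our main theorem identifies the velocity, together with the shape of the solution at horizontal distance of order $\sqrt t$ from the point.

\begin{teo}\label{main}
Let $X_1,\dots,X_m$ be smooth vector fields, $g\in C^2(\R^n)$, and $u$ any solution of \eqref{flow} with datum $g$. Let $\cX g(x_0)=0$ and $A=\cX^2g(x_0)$. Then
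$$
\lim_{t\to0^+}\frac{u(t,x_0)-g(x_0)}{t}=\fc(A).
$$
More generally, if $y\in\R^m$ and $x(t)=x_0+\sqrt t\,\sum_iy_iX_i(x_0)+O(t)$, then
$$
u(t,x(t))=g(x(t))+t\,h_A(1,y)+o(t).
$$
\end{teo}

\begin{rem}\label{geometric}
Suppose that $g(x_0)=0$ and $\langle Dg(x_0),e\rangle=1$ for some $e\in\R^n$. The theorem gives $u(t,x_0+ste)=(s+\fc(A))t+o(t)$, locally uniformly in $s$. So the evolving hypersurface crosses the line $x_0+\R e$ at $x_0-\fc(A)te+o(t)$. For instance, the graph $z=q(y)$ in $\dH^k$ rises at the origin with velocity $\fc(Q-\frac12J)$.
\end{rem}

The proof rests on the following blow-up estimate, which is proved in the Appendix.

\begin{prop}\label{blowup}
Let $g$ be smooth, $\cX g(x_0)=0$ and $A=\cX^2g(x_0)$. Fix $C\ge0$ and a closed ball $\cB$ centred at $x_0$. For small $\eps>0$, let $u_\eps$ be a subsolution of \eqref{flow} on $[0,2\eps^2)\times\cB$ with $u_\eps\le g+Ct$. If $\bar x_\eps=x_0+\eps\sum_i\bar y_iX_i(x_0)+O(\eps^2)$, then
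$$
\limsup_{\eps\to0}\ \eps^{-2}\big(u_\eps(\eps^2,\bar x_\eps)-g(\bar x_\eps)\big)\le h_A(1,\bar y).
$$
\end{prop}

\begin{proof}[Proof of Theorem \ref{main}]
For $\eta>0$, let $g_\eta$ be the second order Taylor polynomial of $g$ at $x_0$ plus $\eta|x-x_0|^2$. Then $\cX g_\eta(x_0)=0$, and $A_\eta=\cX^2g_\eta(x_0)$ tends to $A$ as $\eta\to0$. On a small closed ball $\cB$ centred at $x_0$ we have
$$
g\le g_\eta\le g+2\eta|x-x_0|^2,\qquad g<g_\eta\ \text{ on }\partial\cB .
$$
By upper semicontinuity, $u^*<g_\eta$ on $[0,T_0]\times\partial\cB$ for some $T_0>0$. The barrier principle gives $u^*\le g_\eta+Ct$ on $[0,T_0)\times\cB$, with $C=m\max_\cB\|\cX^2g_\eta\|$. Proposition \ref{blowup}, applied to $g_\eta$ and $u_\eps=u^*$, now yields
$$
\limsup_{t\to0^+}\frac{u(t,x(t))-g(x(t))}t\le h_{A_\eta}(1,y)+2\eta\Big|\sum_iy_iX_i(x_0)\Big|^2 .
$$
We let $\eta\to0$ and use Lemma \ref{props}(3). The lower bound follows by considering $-u$, since $h_{-A}=-h_A$.
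\end{proof}

The same estimate shows that $\fc$ completes the equation at positive times.

\begin{teo}\label{contact}
Let $u$ be a subsolution of \eqref{flow} and let $\varphi$ be smooth. If $u-\varphi$ has a local maximum at an interior point $(t_0,x_0)$ where $\cX\varphi=0$, then
$$
\varphi_t(t_0,x_0)\le\fc\big(\cX^2\varphi(t_0,x_0)\big).
$$
The reverse inequality holds for supersolutions at local minimum points.
\end{teo}

\begin{proof}
We may assume that $u=\varphi$ at $(t_0,x_0)$. Put $g=\varphi(t_0,\cdot)$ and $s=\varphi_t(t_0,x_0)$, and fix $\eta>0$. Near $(t_0,x_0)$ we have $u\le g+s(t-t_0)+\eta|t-t_0|$. Therefore the subsolutions
$$
u_\eps(t,x)=u(t_0-\eps^2+t,x)+(s-\eta)\eps^2
$$
satisfy $u_\eps\le g+(s+\eta)t$ on $[0,2\eps^2)\times\cB$, for a fixed small ball $\cB$ and all small $\eps$. Since $u_\eps(\eps^2,x_0)-g(x_0)=(s-\eta)\eps^2$, Proposition \ref{blowup} gives $s-\eta\le\fc(\cX^2g(x_0))$. For supersolutions we change signs.
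\end{proof}

Since $\fc(A)$ lies in the interval \eqref{interval}, we obtain at once:

\begin{coroll}
For any smooth vector fields, the subsolutions and supersolutions of Definition \ref{visc} do not change if $|\xi|\le1$ is replaced by $|\xi|=1$ in \eqref{Gpm}.
\end{coroll}

Theorem \ref{main} also gives a probabilistic meaning to $\fc$.

\begin{coroll}
If $A$ is not symmetric then, in the notation of Example \ref{value},
$$
\fc(A)=\inf_\nu\ \esssup\int_0^1\big\langle AM^\nu(s),\circ\,dM^\nu(s)\big\rangle .
$$
\end{coroll}

\begin{proof}
Call the right-hand side $\kappa\in[-\infty,\infty]$. The fields $X_i=\partial_{y_i}+(Ay)_i\partial_z$ and the datum $g=\arctan z$ satisfy the assumptions of Example \ref{value}. Moreover $\cX g(0)=0$ and $\cX^2g(0)=A$. By Brownian scaling the value function satisfies $u(t,0)=\arctan(\kappa t)$. Theorem \ref{main} gives $\kappa=\fc(A)$.
\end{proof}

\section{Waiting times for two vector fields.}

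In this section $m=2$. For a unit vector $\tau\in\R^2$ we write $X_\tau=\tau_1X_1+\tau_2X_2$. The constant control $\nu=\tau\otimes\tau$ keeps the process of Example \ref{value} on an integral curve of $X_\tau$. This suggests a maximum principle along such curves. Thanks to Theorem \ref{contact}, it holds for every subsolution.

\begin{lemma}\label{segment}
Let $\gamma:[-\ell,\ell]\to\R^n$ be an injective integral curve of $X_\tau$. Let $u$ be a subsolution of \eqref{flow} on $[0,T)\times\R^n$ and let $0<T_0<T$. If $u\le\kappa$ on $\{0\}\times\gamma$ and on $[0,T_0]\times\{\gamma(\pm\ell)\}$, then $u\le\kappa$ on $[0,T_0)\times\gamma$.
\end{lemma}

\begin{proof}
Take flow box coordinates $(s,w)$ around $\gamma$, with $|s|\le\ell$ and $|w|\le\rho$, such that $X_\tau=\partial_s$ and $\gamma=\{w=0\}$. Fix $\delta>0$ and set
$$
\psi=\kappa+K|w|^2+\frac{\delta}{T_0-t}.
$$
The part of the parabolic boundary where $u\ge\kappa+\delta/T_0$ is compact and does not meet $\{w=0\}$. So $u\le\psi$ on the parabolic boundary if $K$ is large.

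Suppose that $u-\psi$ is positive somewhere. Then it has an interior maximum point, and $\psi_t>0$ there. Note that $X_\tau\psi\equiv0$. If $\cX\psi\ne0$ at that point, then $\cX\psi\perp\tau$. Hence $G(\cX\psi,\cX^2\psi)=X_\tau X_\tau\psi=0$, which is a contradiction.

If $\cX\psi=0$, let $A=\cX^2\psi$. Since $(A^T\tau)_j=X_jX_\tau\psi=0$, the range of $A$ is orthogonal to $\tau$. So $G(p,A)=\langle A\tau,\tau\rangle=0$ for every $p\neq0$ in this range. Lemma \ref{props} gives $\fc(A)=0$, which contradicts Theorem \ref{contact}.

Thus $u\le\psi$. We put $w=0$ and let $\delta\to0$.
\end{proof}

\begin{teo}\label{waiting}
Let $m=2$, $g\in C^2(\R^n)$, $\cX g(x_0)=0$ and $\det(\cX^2g(x_0))^*<0$. For every solution $u$ of \eqref{flow} with datum $g$ there is $T_0>0$ such that
$$
u(t,x_0)=g(x_0)\qquad\text{for }0\le t<T_0 .
$$
For these $t$, if $u(t,\cdot)$ is differentiable at $x_0$, then $\cX u(t,x_0)=0$.
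\end{teo}

\begin{proof}
Choose $\tau$ with $X_\tau X_\tau g(x_0)<0$. Then $X_\tau(x_0)\neq0$, so a short arc $\gamma$ of the integral curve centred at $x_0$ is injective. If the arc is short enough, $g\le g(x_0)$ on $\gamma$, with strict inequality at the endpoints. By upper semicontinuity, $u^*<g(x_0)$ at the endpoints for a positive time. Lemma \ref{segment} gives $u^*\le g(x_0)$ on $\gamma$ during that time.

In the same way, using $-u$ and a vector $\tau'$ with $X_{\tau'}X_{\tau'}g(x_0)>0$, we get $u_*\ge g(x_0)$ on an arc $\gamma'$ centred at $x_0$, for a positive time. This proves the first claim. It also shows that $x_0$ is an extremum of $u(t,\cdot)$ along both arcs. The second claim follows, because $\tau$ and $\tau'$ are linearly independent.
\end{proof}

Such points are often forced by topology. In \cite[Lemma 2.1]{DDR} the hairy ball theorem is used to find characteristic points on spheres. We combine Theorem \ref{waiting} with the finer index count which is standard in contact geometry \cite{Ge}.

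\begin{coroll}\label{genus}
Let $X_1$, $X_2$, $[X_1,X_2]$ be linearly independent at each point of $\R^3$. Let $g\in C^2$, and let $\Gamma=\{g=0\}$ be a compact connected surface on which $Dg\neq0$. Assume that $\Gamma$ is neither a sphere with exactly two characteristic points nor a torus with none. Then there is $x_0\in\Gamma$ such that every solution with datum $g$ vanishes at $x_0$ on an initial time interval.
\end{coroll}

\begin{proof}
The field $Y=(X_2g)X_1-(X_1g)X_2$ is tangent to $\Gamma$ and vanishes exactly at the characteristic points. At such a point $X_1,X_2$ span the tangent plane, so $\omega=[X_1,X_2]g\ne0$. In this basis the linearization of $Y$ is $-JA$, with $A=\cX^2g$, and its determinant is $\det A=\det Q+\omega^2/4$.

If $\det Q\ge0$ at all characteristic points, they are all non-degenerate zeros of index $+1$. By the Poincar\'e--Hopf theorem their number is then $2-2\,\mathrm{genus}(\Gamma)$, which we have excluded. So Theorem \ref{waiting} applies at some point.
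\end{proof}

\begin{ex}
Corollary \ref{genus} covers $\dH^1$ and the roto-translation geometry, given by $X_1=\cos\theta\,\partial_1+\sin\theta\,\partial_2$ and $X_2=\partial_\theta$. In the Gru\v{s}in plane, $X_1=\partial_1$ and $X_2=x_1\partial_2$. There, a characteristic point with $Dg\neq0$ has $x_1=0$ and $\det Q=-(\partial_2g)^2/4<0$. So \emph{every} characteristic point of a $C^2$ curve has a waiting time.
\end{ex}

\section{Dependence of the velocity on the commutator.}

For $m=2$, Lemma \ref{props}(2) shows that $\fc(Q+\frac\omega2J)$ depends only on the eigenvalues $a\le b$ of $Q$ and on $|\omega|$. We denote it by $c(a,b,\omega)$. Since $\fc$ is odd, the case $a\le b<0$ reduces to the case $0<a\le b$.

\begin{teo}\label{ranktwo}
Let $m=2$. If $ab\le0$, then $c(a,b,\omega)=0$ for all $\omega$. If $0<a\le b$, then $a\le c(a,b,\omega)\le b$ for all $\omega$, and
$$
c(a,b,0)=\sqrt{ab},\qquad\qquad\lim_{|\omega|\to\infty}c(a,b,\omega)=a .
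$$
\end{teo}

\begin{teo}\label{higher}
Let $m\ge4$ be even. For every symmetric matrix $Q$,
$$
\lim_{|\omega|\to\infty}\fc\Big(Q+\frac\omega2J\Big)=\frac{m-1}m\,\tr Q .
$$
\end{teo}

The value at $\omega=0$ in Theorem \ref{ranktwo} is Euclidean: it restates the area law for curve shortening. For the two limits, fix $Q$ and put
$$
A=Q+\tfrac\omega2J,\qquad f=q+h_A,\qquad F_\omega=f(1,\cdot),\qquad r=|y| .
$$
Then $F_\omega(0)=\fc(A)$, and $|F_\omega-q|\le\Lambda$ uniformly in $\omega$. Recall that $f(t,y)=tF_\omega(y/\sqrt t)$. If $F_\omega-\psi$ has a local maximum $\theta$ at a point $y$, we can test \eqref{graph} with $t(\psi+\theta)(\cdot/\sqrt t)$ at $t=1$. This gives
\begin{equation}\label{stationary}
F_\omega(y)-\tfrac12\langle y,D\psi\rangle\le G^+\big(D\psi+\tfrac\omega2Jy,D^2\psi\big).
\end{equation}
For large $|\omega|$ we are thus led to the linear operator
$$
\cM\psi=\psi-\tfrac12\langle y,D\psi\rangle-G(Jy,D^2\psi),\qquad y\neq0 .
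$$

\begin{lemma}\label{linear}
Let $\psi$ be smooth on $\R^m\setminus\{0\}$, with $\cM\psi\ge0$. Suppose that $\sup_{y\ne0}(F_\omega-\psi)$ is attained in a compact subset of $\R^m\setminus\{0\}$ independent of $\omega$. Then
$$
\limsup_{|\omega|\to\infty}\ \sup_{y\neq0}\,(F_\omega-\psi)\le0 .
$$
\end{lemma}

\begin{proof}
On that compact set, the right-hand side of \eqref{stationary} converges uniformly to $G(Jy,D^2\psi)$. So $F_\omega-\psi\le-\cM\psi+o(1)$ at the maximum point.
\end{proof}

The operator $\cM$ is singular at the origin, which is the point we care about. The two theorems differ because of what happens there.

\begin{proof}[Proof of Theorem \ref{ranktwo}]
If $ab<0$, we apply Theorem \ref{waiting} to the solution in Lemma \ref{props}(5) and get $c=0$. The case $ab=0$ follows by continuity. From now on $0<a\le b$. Lemma \ref{props}(4) gives $at\le h_A\le bt$.

\emph{The case $\omega=0$.} Now \eqref{graph} is the level set equation of planar curve shortening, and $f\ge q$. By \cite{ES}, the function $\min(f,2)$ is the unique level set solution with datum $\min(q,2)$. Moreover $\{f(t,\cdot)=1\}$ is the classical evolution of the ellipse $\{q=1\}$ as long as the latter exists. By \cite{GH}, a smooth convex curve enclosing area $\mathcal A$ shrinks to a point at time $\mathcal A/2\pi$. Here $\mathcal A=2\pi/\sqrt{ab}$, and the point is the origin by symmetry. By continuity, $1=f(1/\sqrt{ab},0)=c/\sqrt{ab}$.

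\emph{Monotonicity along rays.} Let $\omega$ be arbitrary. For $s>0$, the function $h_A(\cdot+s,\cdot)$ is a non-negative supersolution. So $f$ is non-decreasing in $t$, by Proposition \ref{exist}. For a unit vector $\tau$, the segment $\{(\sigma\tau,0):|\sigma|\le r\}$ is an integral curve of $X_\tau$ for the fields \eqref{frame}. Since $f$ is even in $y$, the solution $z+f$ is at most $F_\omega(r\tau)$ on this segment at time $0$, and at its endpoints up to time $1$. By Lemma \ref{segment} and continuity, $F_\omega(\sigma\tau)\le F_\omega(r\tau)$ for $|\sigma|\le r$. Thus $F_\omega$ is non-decreasing along rays from the origin.

\emph{The limit.} For $m=2$ we have $\cM\psi=\psi-\frac r2\psi_r-\psi_{rr}$. For $\eta>0$ let
$$
\psi(r\tau)=\langle Q\tau,\tau\rangle\Big(\frac{r^2}2+1\Big)+\eta\,(r^2+2+e^{-r}).
$$
Then $\cM\psi=\frac12\eta re^{-r}\ge0$. Also $\psi_r\le(b+2\eta)r-\eta e^{-r}$, which is negative for $r$ in some interval $(0,r_\eta]$. So $F_\omega-\psi$ increases along rays in that range. Moreover $F_\omega-\psi+\eta r^2$ is bounded uniformly in $\omega$. Hence Lemma \ref{linear} applies, and for every $y\neq0$
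$$
\limsup_{|\omega|\to\infty}F_\omega(0)\le\limsup_{|\omega|\to\infty}F_\omega(y)\le\psi(y).
$$
As $y\to0$ along an eigenvector for $a$, the right-hand side tends to $a+3\eta$. Since $\eta$ is arbitrary and $F_\omega(0)\ge a$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{higher}]
Let $\mathcal R=\langle Jy,D\rangle$. Since $\mathcal R^2\psi=\langle D^2\psi\,Jy,Jy\rangle-r\psi_r$, we have
$$
G(Jy,D^2\psi)=\psi_{rr}+\frac{m-2}r\psi_r+\frac1{r^2}(\Delta_{S}-\mathcal R^2)\psi,
$$
where $\Delta_S$ is the Laplacian of the unit sphere. Write $q=\frac{\tr Q}{2m}r^2+q_++q_-$, where $q_\pm$ are harmonic quadratic forms with $q_\pm(Jy)=\pm q_\pm(y)$. Then $\mathcal R^2q_+=0$ and $\mathcal R^2q_-=-4q_-$. So $Y_\pm=q_\pm/r^2$ satisfy
$$
(\Delta_S-\mathcal R^2)Y_\pm=-\mu_\pm Y_\pm,\qquad \mu_+=2m,\quad\mu_-=2m-4 .
$$
Both numbers are positive because $m\ge4$. For $\mu=\mu_\pm$, let $\alpha>0$ solve $\alpha(\alpha+m-3)=\mu$, and set
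$$
H_\pm(r)=C_\pm\,r^{\alpha}\,{}_1F_1\Big(\frac\alpha2-1;\ \alpha+\frac{m-1}2;\ -\frac{r^2}4\Big).
$$
Kummer's equation gives $\cM(H_\pm Y_\pm)=0$. By \cite[13.1.5]{AS}, for $\beta'>\max(\beta,0)$,
$$
{}_1F_1(\beta;\beta';-x)=\frac{\Gamma(\beta')}{\Gamma(\beta'-\beta)}\,x^{-\beta}\big(1+O(1/x)\big)\qquad\text{as }x\to+\infty .
$$
So we can choose $C_\pm$ such that $H_\pm-r^2$ is bounded. The function
$$
\Psi=\frac{\tr Q}m\Big(\frac{r^2}2+m-1\Big)+H_+Y_++H_-Y_-
$$
then satisfies $\cM\Psi=0$, the difference $\Psi-q$ is bounded, and $\Psi(y)\to\frac{m-1}m\tr Q$ as $y\to0$.

Let $\psi=\Psi+\eta\,(r^2+2(m-1)+1/r)$. Then $\cM\psi=\eta\big(\frac3{2r}+\frac{m-4}{r^3}\big)\ge0$. Since $F_\omega-\Psi$ is bounded uniformly in $\omega$, Lemma \ref{linear} applies. Letting $\eta\to0$ afterwards, we get for every $\rho>0$
\begin{equation}\label{sphere}
\limsup_{|\omega|\to\infty}\ \max_{r=\rho}F_\omega\le\max_{r=\rho}\Psi .
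\end{equation}

It remains to exclude a spike at the origin. Let $K=\Lambda+1$. At a local maximum point of $F_\omega+Kr^2$, inequality \eqref{stationary} gives $F_\omega+Kr^2\le-2K(m-1)$. This is impossible in the unit ball, where $F_\omega\ge-2\Lambda$. Hence $F_\omega(0)\le\max_{r=\rho}F_\omega+K\rho^2$ for $\rho\le1$. Using \eqref{sphere} and letting $\rho\to0$, we obtain $\limsup F_\omega(0)\le\frac{m-1}m\tr Q$. The lower bound follows on replacing $(Q,\omega)$ by $(-Q,-\omega)$.
\end{proof}

\begin{ex}
By Remark \ref{geometric}, the graph $z=s\,q(y)$ in $\dH^k$, with $s>0$, rises at the origin with velocity $v(s)=s\,\fc(Q-\frac1{2s}J)$. In $\dH^1$, if $0<a\le b$,
$$
v(s)\sim sa\quad\text{as }s\to0,\qquad v(s)\sim s\sqrt{ab}\quad\text{as }s\to\infty,
$$
while $v\equiv0$ if $ab\le0$. In $\dH^k$ with $k\ge2$, we have $v(s)/s\to(1-\frac1{2k})\tr Q$ as $s\to0$. So shallow saddles with $\tr Q\ne0$ move at once, and Theorem \ref{waiting} does not extend to indefinite Hessians in these groups.
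\end{ex}

\begin{rem}
For $0<a<b$, continuity shows that $c(a,b,\cdot)$ takes every value in $(a,\sqrt{ab}\,]$. Hence no function of the symmetrized Hessian alone can give the velocity. We do not know whether $c$ is monotone in $|\omega|$, nor whether $c\le\sqrt{ab}$ for all $\omega$.
\end{rem}

\section{Appendix.}

We first prove Lemma \ref{doubling}. As in \cite{CGG,ES}, we double the variables with a penalty whose Hessian vanishes on the diagonal. We add the bilinear term given by the group law, which also occurs in the gauge penalty discussed in \cite{FLM}. As noted there, the two horizontal gradients are then different. In our situation they differ by a rotation, and the resulting error is small if the exponent of the penalty is close to $2$.

\begin{proof}[Proof of Lemma \ref{doubling}]
Suppose that $h_1-h_2-\sigma/(1-t)$ has a positive supremum $\theta$, for some $\sigma>0$. Fix $\delta>0$ with $2m\delta\|\Omega\|<\sigma$. For $K>0$ and $x,y\in\overline D$, put $w=x-y$ and
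$$
\Phi=h_1(t,x)-h_2(t,y)+\Big\langle A\frac{x+y}2,w\Big\rangle-\frac{K|w|^{2+\delta}}{2+\delta}-\frac\sigma{1-t}.
$$
The third term is at most $R|w|$ in absolute value. Since $\Phi$ is invariant under simultaneous translations by $\ker A$, we may restrict $x$ to the compact set $\overline D\cap(\ker A)^\perp$. So $\Phi$ attains its maximum, which is at least $\theta$. As $K\to\infty$, the maximum points satisfy $w\to0$. By semicontinuity, $h_1-h_2\ge\theta$ at their limit points. Hence we can fix $K$ such that $\Phi$ has an interior maximum point $(t,x,y)$.

The functions $f_i=q+h_i$ are a subsolution and a supersolution of \eqref{graph}, and
$$
\Phi=f_1(t,x)-f_2(t,y)-\psi(x,y)-\frac\sigma{1-t},\qquad\psi=\frac{K|w|^{2+\delta}}{2+\delta}-\langle\Omega y,x\rangle .
$$
With $\lambda=K|w|^\delta$, set
$$
p_1=D_x\psi+\Omega x=(\lambda I+\Omega)w,\qquad p_2=-D_y\psi+\Omega y=(\lambda I-\Omega)w .
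$$
Let $\eps>0$. The parabolic theorem on sums \cite[Theorem 8.3]{CIL} and the two viscosity inequalities provide symmetric matrices $S_1,S_2$ such that
\begin{equation}\label{sum1}
\sigma\le G^+(p_1,S_1)-G^-(p_2,S_2)
\end{equation}
and, for all $\xi,\zeta\in\R^m$,
\begin{equation}\label{sum2}
\langle S_1\xi,\xi\rangle-\langle S_2\zeta,\zeta\rangle\le(1+\delta)\lambda|\xi-\zeta|^2-2\langle\Omega\zeta,\xi\rangle+\eps(|\xi|^2+|\zeta|^2).
\end{equation}

If $w=0$, then $\lambda=0$. Taking $\zeta=0$ or $\xi=0$ in \eqref{sum2}, we find $S_1\le\eps I$ and $S_2\ge-\eps I$. So $\sigma\le2m\eps$.

If $w\ne0$, the matrices $\lambda I\pm\Omega$ are invertible, so $p_1,p_2\ne0$. The Cayley transform $O=(\lambda I-\Omega)(\lambda I+\Omega)^{-1}$ is orthogonal, and $Op_1=p_2$. Write a unit vector as $\xi=(\lambda I+\Omega)e$, so that $\lambda^2|e|^2+|\Omega e|^2=1$. Take $\zeta=O\xi=(\lambda I-\Omega)e$. Since $\Omega$ is antisymmetric,
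$$
|\xi-\zeta|^2=4|\Omega e|^2,\qquad\langle\Omega\zeta,\xi\rangle=2\lambda|\Omega e|^2,\qquad\lambda|\Omega e|^2\le\|\Omega\|\,\lambda|e|\,|\Omega e|\le\tfrac12\|\Omega\| .
$$
Therefore \eqref{sum2} becomes
$$
\langle S_1\xi,\xi\rangle-\langle S_2O\xi,O\xi\rangle\le4\delta\lambda|\Omega e|^2+2\eps\le2\delta\|\Omega\|+2\eps .
$$
We sum over an orthonormal basis of $p_1^\perp$, which $O$ maps to an orthonormal basis of $p_2^\perp$. By \eqref{sum1} we obtain $\sigma\le2m(\delta\|\Omega\|+\eps)$.

In both cases, letting $\eps\to0$ gives a contradiction.
\end{proof}

It remains to prove the blow-up estimate. The fields may be dependent, so the displacement $y$ cannot be used as a coordinate. We introduce it as a new variable and impose the relation $\cX g(x)\approx\eps Ay$ by a penalty.

\begin{proof}[Proof of Proposition \ref{blowup}]
The function $w_\eps(t,x)=\eps^{-2}u_\eps(\eps^2t,x)$ is a subsolution on $[0,2)\times\cB$ for the fields $\eps X_i$. On $\cB\times\R^m$ we consider the fields $Z_i=\eps X_i+\partial_{y_i}$, with horizontal derivatives $\cZ$ and $\cZ^2$.

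\emph{Step 1: $w_\eps$, regarded as a function of $(t,x,y)$, is a subsolution for the $Z_i$.} Let $w_\eps-\psi$ have an interior local maximum at $(t_1,x_1,y_1)$. Then $\psi(t_1,x_1,\cdot)$ has a local minimum at $y_1$. For $\psi_\eta=\psi+\eta|y-y_1|^2$, with $\eta>0$, this minimum is non-degenerate. By the implicit function theorem, the minimum $\chi(t,x)$ of $\psi_\eta(t,x,\cdot)$ over a small ball around $y_1$ is smooth near $(t_1,x_1)$. Moreover $w_\eps-\chi$ has a local maximum there.

The function $\psi_\eta-\chi$ is non-negative near $(t_1,x_1,y_1)$ and vanishes at that point. So at that point
$$
\chi_t=\psi_t,\qquad \eps\cX\chi=\cZ\psi,\qquad \eps^2(\cX^2\chi)^*\le(\cZ^2\psi)^*+2\eta I .
$$
Hence $\psi_t\le G^+(\cZ\psi,\cZ^2\psi+2\eta I)$, and we let $\eta\to0$.

\emph{Step 2: the penalty.} Put
$$
d_\eps=\eps^{-1}\cX g(x)-Ay,\qquad\Xi_\eps=\big(\eps^{-1/2}(x-x_0),\ \eps^{-1/4}d_\eps\big),\qquad P_\eps=|\Xi_\eps|^2 .
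$$
Consider points where $P_\eps$ is bounded by a fixed constant. There $|x-x_0|=O(\eps^{1/2})$ and $d_\eps=O(\eps^{1/4})$. Furthermore
$$
Z_j(d_\eps)_i=X_jX_ig(x)-A_{ij}=O(\eps^{1/2}),\qquad Z_kZ_jd_\eps=O(\eps),
$$
while $Z_j(x-x_0)=O(\eps)$ and $Z_kZ_j(x-x_0)=O(\eps^2)$. Thus the first and second $Z$-derivatives of $\Xi_\eps$ are $O(\eps^{1/4})$. At such points we conclude that
\begin{equation}\label{small}
|d_\eps|+|\cZ P_\eps|+\|\cZ^2P_\eps\|=O(\eps^{1/4}).
\end{equation}

\emph{Step 3: the limit.} On $[0,2)\times\R^m$ define the upper semicontinuous functions
$$
h_\eps(t,y)=\max_{x\in\cB}\big[w_\eps(t,x)-\eps^{-2}g(x)-P_\eps(x,y)\big].
$$
They satisfy $h_\eps\le Ct$, and so does their upper half-relaxed limit $\bar h$. We claim that $\bar h$ is a subsolution of \eqref{model}.

Let $\bar h-\varphi$ have a strict, finite local maximum at $(t_1,y_1)$, with $0<t_1<2$. Along a sequence $\eps\to0$, the functions $h_\eps-\varphi$ have local maximum points $(t_\eps,y_\eps)\to(t_1,y_1)$, with $h_\eps(t_\eps,y_\eps)\to\bar h(t_1,y_1)$. Let $x_\eps$ realize the maximum defining $h_\eps(t_\eps,y_\eps)$. Then $P_\eps(x_\eps,y_\eps)\le2C-h_\eps(t_\eps,y_\eps)$ is bounded, and in particular $x_\eps\to x_0$. So $w_\eps-\psi$ has an interior local maximum at $(t_\eps,x_\eps,y_\eps)$, where
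$$
\psi=\eps^{-2}g(x)+P_\eps(x,y)+\varphi(t,y).
$$
At this point, by \eqref{small},
\begin{align*}
\cZ\psi&=Ay_\eps+d_\eps+\cZ P_\eps+D\varphi\ \longrightarrow\ Ay_1+D\varphi(t_1,y_1),\\
\cZ^2\psi&=\cX^2g(x_\eps)+\cZ^2P_\eps+D^2\varphi\ \longrightarrow\ A+D^2\varphi(t_1,y_1).
\end{align*}
Step 1 and the upper semicontinuity of $G^+$ give $\varphi_t\le G^+(D\varphi+Ay_1,D^2\varphi+Q)$ at $(t_1,y_1)$. This proves the claim.

By Proposition \ref{exist}, $\bar h\le h_A$. Finally, $\bar x_\eps-x_0=O(\eps)$, and Taylor's formula gives $\cX g(\bar x_\eps)=\eps A\bar y+O(\eps^2)$. So $P_\eps(\bar x_\eps,\bar y)\to0$. Therefore
$$
\limsup_{\eps\to0}\frac{u_\eps(\eps^2,\bar x_\eps)-g(\bar x_\eps)}{\eps^2}\le\limsup_{\eps\to0}h_\eps(1,\bar y)\le\bar h(1,\bar y)\le h_A(1,\bar y).\qedhere
$$
\end{proof}

\end{document}
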